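# Feature Geometry Determines the Horizon Dependence of Stochastic Shortest Path with Linear MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The horizon-free regret bound of Chen, Jain and Luo (2021) for stochastic shortest path (SSP) with a linear MDP still contains powers of $\ln T$. Here $T=B/c_{\min}$, where $B$ bounds the optimal cost-to-go and $c_{\min}$ is the smallest cost. We determine how far this dependence can be reduced, separately for every set of $d$-dimensional features.

Let $\mathcal H$ be the logarithm of the number of vertices needed to approximate the convex hull of the features to accuracy about $1/T$. Once two coordinates are added to the features, every algorithm suffers regret of order $B\mathcal H/\ln(d\ln T)$, already in the first episode. Conversely, an inefficient algorithm has regret $\tilde O(d^{4.5}B\sqrt{K\mathcal H}+d^9B\mathcal H)$ over $K$ episodes, where the hidden factors involve $T$ only through $\ln\ln T$.

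Thus the horizon dependence can be improved exponentially for polyhedral features, but must remain nearly logarithmic for features on a parabola.

## 1 Introduction

In SSP, a learner repeatedly travels to a goal state through an unknown MDP and tries to pay as little as possible. An optimal route can be cheap and still extremely long. It is therefore important to know whether length alone makes learning harder.

For linear MDPs, Chen, Jain and Luo (2021) gave two answers. One of their algorithms has regret $\tilde O(d^{3.5}B\sqrt K)$, with the horizon $T$ hidden in logarithmic factors. Another has regret polylogarithmic in $K$ but polynomial in $1/c_{\min}$, and they ask whether the latter dependence is needed. In tabular finite-horizon MDPs, even the logarithms of the horizon can be removed. To our knowledge, all existing horizon-free bounds for linear MDPs retain them.

We show that the price of a long horizon is set by one geometric quantity $\mathcal H$, which measures how far the features are from forming a polytope.

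- In Section 3, we prove that **every** feature set, extended by two coordinates, supports three-state instances that force regret $\Omega(B\mathcal H/\ln(d\ln T))-B$. The learner may know $B$, $c_{\min}>0$ and all costs.
- In Section 3.3, we prove the same bound on instances with minimum gap $B/4$, for every algorithm whose worst-case regret is below $BK/32$. Hence no horizon-free algorithm has a logarithmic bound that is free of $c_{\min}$.
- In Section 4, we give a matching algorithm for any number of states. For fixed $d$ and $K$, the two results determine the minimax regret up to powers of $\ln\ln T$. For simplex or binary features, the regret is $B\sqrt K\cdot\mathrm{poly}(d,\ln K,\ln\ln T)$.

**Techniques.** The lower bound turns any low-regret learner into a small polytope that approximates the features. This works because each costly event reveals only $O(\ln(d\ln T))$ bits.

The upper bound has two main ingredients. First, a rank-$d$ transition kernel can concentrate a value function near at most $d$ levels. This gives a near-optimal policy with a short description, although $Q^\star$ may not have one. Second, when policies are drawn at random from those not yet refuted, few trajectories leave the region covered by earlier ones. This replaces the elliptical potential lemma, which costs a factor $\ln T$.

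**Related work.** Linear SSP was introduced by Vial et al. (2021), and Min et al. (2021) proved an $\Omega(dB\sqrt K)$ lower bound. Zhang et al. (2024) obtained polylogarithmic horizon dependence for finite-horizon linear MDPs. Zhang, Zheng and Xue (2026) proved gap-dependent lower bounds in the finite-horizon setting. Tabular bounds with no horizon dependence are due to Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026).

Two lower bounds are closest to ours. Chen et al. (2023) ruled out complete horizon independence when costs may vanish and the hitting time is unknown. We borrow their choice between a safe exit and a hidden one in Section 3.3. Lumbreras et al. (2024) proved a logarithmic lower bound for pure-state quantum bandits. For qubits this is essentially our query game on a sphere, where their bound has no $\ln\ln T$ loss.

We also use the maximum-likelihood sum of Shtarkov (1987), the sampling and backward-analysis ideas of Clarkson (1995) and Seidel (1993), and elimination by Bellman residuals as in Jiang et al. (2017). Variance telescoping and restarts follow Chen, Jain and Luo (2021). A related link between polytope approximation and multiplicative geometry appears in Vernicos and Walsh (2021).

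## 2 Preliminary

An instance has a countable state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_{\rm init}$ and a goal $g$. Steps are numbered across episodes. At step $t$ the learner takes $a_t$ in $s_t$, observes the cost $c_t$, and moves to $s_t'\sim P_t$. We write $PF$ for the mean of $F$ under $P$, and $\mathbb V_t(F)$ for its variance under $P_t$.

**Learning objective.** Let $V^\star,Q^\star$ be the optimal value functions, with $V^\star(g)=0$. The regret is $R_K=\sum_tc_t-KV^\star(s_{\rm init})$. Put $\mathrm{gap}(s,a)=Q^\star(s,a)-V^\star(s)$, and let $\mathrm{gap}_{\min}$ be its smallest positive value. When the expected regret is finite, optional stopping gives $\mathbb E R_K=\mathbb E\sum_t\mathrm{gap}(s_t,a_t)$.

**Linear SSP.** A *feature set* is a compact set $\Phi$ that spans $\mathbb R^d$, $d\ge2$, and lies in a hyperplane missing the origin. Constants are therefore linear functions on $\Phi$. Put $Z_0=\mathrm{conv}(\Phi\cup-\Phi)$.

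**Assumption 1 (Linear SSP over $\Phi$).** There are a known map $\phi:\mathcal S\times\mathcal A\to\Phi$ and unknown linear maps $x\mapsto c(x)$ and $x\mapsto P_x$. For each $x\in\Phi$, $c(x)\in[c_{\min},1]$ and $P_x$ is a distribution on $\mathcal S\cup\{g\}$. Each state-action pair has the cost and transition law of its feature.

Every linear SSP of Chen, Jain and Luo (2021) satisfies this assumption over the closure of its own features, viewed in their span. Conversely, their norm conditions hold after a change of basis placing $Z_0$ between the balls of radii $1/\sqrt d$ and $1$. Such a basis exists by John's theorem.

**Key parameters and notations.** Let $\mathfrak M(\Phi,B,T)$ be the class of instances over $\Phi$ with $\sup_sV^\star(s)\le B$ and $c_{\min}=B/T$. The learner knows $\Phi,B,T,K$. We assume $B\ge1$ and $T\ge128(B+d^2)$.

Following Agarwal et al. (2004), call $\Psi\subseteq\Phi$ an *$\epsilon$-kernel* if $\min_\Psi f\le\min_\Phi f+\epsilon$ for every linear $f:\Phi\to[0,1]$. Let $N(\epsilon)$ be the smallest size of an $\epsilon$-kernel, and define
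$$\epsilon_T=\frac{d\ln T}{T}\le\frac14,\qquad \mathcal H=\ln N(\epsilon_T),\qquad \ell=\ln(dK\ln T).$$
**From now on, $\tilde O$ hides only powers of $\ell$.**

| Feature set | $\mathcal H$ |
|---|---|
| Any $\Phi$ | $O(d\ln T)$ |
| Convex hull with $v$ vertices | at most $\ln v$ |
| $\{(1,y,y^2):y\in[0,1]\}$ | $\Theta(\ln T)$ |
| The same, with $y=\sum_{j\ge1}b_j4^{-\lceil j^{1/\gamma}\rceil}$, $b_j\in\{0,1\}$, $0<\gamma<1$ | $\Theta(\ln^\gamma T)$ |

For the first row, take a minimizer of each function in an $\epsilon/2$-net of the functions $f$. The second covers the simplex ($v=d$), binary features ($v\le2^d$) and every finite model ($v\le|\mathcal S||\mathcal A|$). In the last two, the functions $(y-y_0)^2$ force a kernel to be $\sqrt\epsilon$-dense. A $\Theta(\epsilon)$-dense set suffices, because the quadratics involved are uniformly Lipschitz.

## 3 A Lower Bound for Every Feature Set

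Let $\Phi^+\subset\mathbb R^{d+2}$ consist of $\Phi\times\{(0,0)\}$ and the two new unit vectors. This increases $N(\epsilon)$ by at most two.

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. For every $\Phi$, every $K\ge1$ and every algorithm, some three-state instance in $\mathfrak M(\Phi^+,B,T)$ has
$$\mathbb ER_K\ \ge\ B\left(\frac{c_0\mathcal H}{\ln(d\ln T)}-1\right).\tag{1}$$

### 3.1 A Query Game

Let $\mathcal G$ be the set of linear functions with minimum $0$ and maximum $1$ on $\Phi$. Fix a finite $1/T$-kernel $\Phi_0$. A randomized strategy faces an unknown $f\in\mathcal G$. It adaptively queries points $x\in\Phi_0$, receives Bernoulli$(f(x))$ answers, and may stop at any time.

**Lemma 1.** Let $n=\lfloor T/64\rfloor$ and $m\ge1$. Suppose that for every $f\in\mathcal G$, a strategy makes at least $n$ queries with probability at least $1/2$, and receives at most $m$ ones in expectation. Then $\mathcal H=O(m\ln(d\ln T))$.

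*Proof.* If $8m/n>\epsilon_T$, then $m=\Omega(d\ln T)=\Omega(\mathcal H)$. So assume $8m/n\le\epsilon_T$.

Fix any $x_1,\dots,x_n\in\Phi$, and let $Z_t=Z_0+\sum_{i\le t}[-x_i,x_i]$. Write $\|\cdot\|_Z$ for the norm with unit ball $Z$. For $f\in\mathcal G$,
$$f(x_t)\prod_{i<t}(1-f(x_i))\le\frac{f(x_t)}{1+\sum_{i<t}f(x_i)}\le\|x_t\|_{Z_{t-1}}\le1.$$
Use Lemma 6, the inequality $u\le\log_2(1+u)$ on $[0,1]$, and $Z_n\subseteq(n+1)Z_0$. These give
$$\sum_{t\le n}\sup_{f\in\mathcal G}f(x_t)\prod_{i<t}(1-f(x_i))\le S:=d\log_2(n+1).\tag{2}$$

Fix the strategy's random seed. Consider the answer strings in $\{0,1\}^n$ along which it makes $n$ queries. Give each string a weight equal to the supremum of its probability over $f\in\mathcal G$.

After each one, the queries up to the next one form a fixed sequence. We can therefore sum over the positions of the ones, from last to first, applying (2) each time. The strings with exactly $k$ ones have total weight at most $S^k$.

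For each string with at most $8m$ ones, spread its weight equally over its $n$ queries. Average over the seed. This defines a measure $\lambda$ on $\Phi_0$ of mass at most $2S^{8m}$, which does not depend on $f$.

Now run the strategy on a given $f$, and draw $t$ uniformly from $\{1,\dots,n\}$. By Markov's inequality, each of the following has probability at most $1/8$:

- more than $8m$ ones are received;
- query $t$ is made and $f(x_t)>8m/n$.

The weights dominate the probabilities under $f$, so $\lambda\{f\le\epsilon_T\}\ge1/4$. By Lemma 7, some set of size $(dS^m)^{O(1)}$ meets $\{f\le\epsilon_T\}$ for every $f\in\mathcal G$. Every nonconstant linear map $\Phi\to[0,1]$ equals $a+bf$ with $f\in\mathcal G$ and $0<b\le1$. Hence this set is an $\epsilon_T$-kernel. ∎

### 3.2 Embedding the Game in SSP

For $f\in\mathcal G$ and $p\in(0,1)$, the instance $\mathcal M_{f,p}$ has states $s_0=s_{\rm init},s_1,s_2$ and action set $\Phi_0$. Its features act as follows.

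| Feature | Cost | Transition |
|---|---|---|
| *pay* (first new vector) | $1/4$ | to $s_2$ with probability $1/B$, otherwise to $s_1$ |
| *safe* (second new vector) | $1/2$ | to $g$ with probability $1/B$, otherwise to $s_0$ |
| *probe* $x\in\Phi$ | $B/T$ | to $g$ with probability $p$, to $s_0$ with probability $(1-p)f(x)$, otherwise to $s_2$ |

At $s_2$, action $x$ is the probe $x$. At $s_0$ and $s_1$, every action is *pay*. The *safe* feature is used only in Section 3.3. Assumption 1 holds over $\Phi^+$.

View a probe as first tossing a goal coin of bias $p$. If the coin fails, the probe makes a query, and the answer one sends the learner to $s_0$. Nothing else depends on $f$, so every SSP algorithm defines a query strategy.

*Proof of Theorem 1.* Take $p=16/T$. Some $x\in\Phi_0$ has $f(x)\le1/T$. Always using this probe shows that
$$V^\star(s_2)\le\frac{B/T+B/(4T)}{p}\le\frac B8,\qquad V^\star(s_0)=V^\star(s_1)\le\frac{3B}8.\tag{3}$$

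The first episode makes at least $n$ queries with probability $(1-p)^n\ge3/4$. Each passage from $s_0$ to $s_2$ costs $B/4$ in expectation. So if this episode has $m_f$ ones in expectation, its expected regret is at least $B(m_f+1)/4-3B/8$. Later episodes have nonnegative expected regret. Applying Lemma 1 with $m=\max\{1,\sup_fm_f\}$ proves (1). ∎

### 3.3 Logarithmic Regret

The instances above can have tiny gaps. A large gap does not help, however, if the algorithm must also work in the worst case.

**Theorem 2.** For every $\Phi$, every $K$ and every algorithm, at least one of the following holds in $\mathfrak M(\Phi^+,B,T)$:

1. some instance has $\mathbb ER_K\ge BK/32$;
2. some instance with $\mathrm{gap}_{\min}=B/4$ satisfies (1).

The proof is in Appendix A. As an application, take the parabola and fix $B$. Suppose an algorithm has regret $O(\sqrt K\ln^a(KT))$ for some $a>0$, and choose $\ln T=K^{1/(4a)}$. The first alternative fails for large $K$. The algorithm therefore has regret $\Omega(K^{1/(4a)}/\ln K)$ on an instance with constant gap and dimension five.

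## 4 An Inefficient Algorithm with Matching Horizon Dependence

In this section we divide all costs by $4B$. They then lie in $[\kappa,1/4]$, with $\kappa=1/(4T)$, and $V^\star\le1/4$. Proofs are in Appendix B.

**Policy Class.** Put $\alpha=1/(4K)$ and $\Gamma=2d\ln(1+1/\kappa)$. For $\tau\in[0,1/4]^d$ and $v\in[0,1]$, define
$$\chi_\tau(v)=\frac v2+\frac1\Gamma\sum_{k=1}^d\int_0^v\mathrm{sgn}(u-\tau_k)\ln\Big(1+\frac{|u-\tau_k|}\kappa\Big)\,du.$$
This function is convex, nondecreasing and $1$-Lipschitz in $v$. It is also $1$-Lipschitz in $\tau$ for the maximum norm.

**Lemma 2.** For each feature map into $\Phi$, there is a class $\Pi$ of deterministic stationary policies with $\ln|\Pi|=O(d^2(\mathcal H+\ell))$ and the following property. For every instance in $\mathfrak M(\Phi,B,T)$ with that feature map, there are $\pi\in\Pi$ and $\tau$ such that $W=(1+2\alpha)V^\star-\alpha\chi_\tau(V^\star)$ satisfies
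$$c(s,\pi(s))+P_{s,\pi(s)}W\le W(s)\quad\text{for all }s.\tag{4}$$

Since $0\le W\le V^\star+\alpha$, inequality (4) certifies that $\pi$ is near-optimal.

**Parameters.** Let $C_0$ be the absolute constant from Appendix B.2, and let $C$ be a sufficiently large absolute constant. Set
$$\iota=C(d+\ell),\quad M=C\ell,\quad J=(C\ell)^4d^6\mathcal H,\quad n=\lceil2K+Cd^2\iota MJ\rceil,$$
$$n_0=n(M+2)/J,\qquad\rho=C_0\sqrt{\iota n_0},$$
$$E_0=J+(4d\rho+1)(2J+1),\qquad E=CM(E_0+\sqrt{K\ell}).$$
For large $C$ we have $\max\{\iota,4d\rho\}\le n_0$ and $K+E_0+1<n$. "With high probability" means with probability at least $1-1/(10nM)$.

**Confidence Set.** A *candidate* is an instance in $\mathfrak M(\Phi,B,T)$ with the given feature map. Write $c',P',V'$ for its costs, transitions and optimal value, and fix $\pi',W'$ as in Lemma 2. Its two *residuals* are the linear functions
$$\nu(x)=c'(x)+P'_xF-c(x)-P_xF,\qquad F\in\{V',W'\}.$$

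The algorithm keeps a set $\Omega$ of candidates and a basis $z_1,\dots,z_d$. It aims to maintain
$$|\nu(z_i)|\le1\quad\text{for all $i$ and all residuals of members of }\Omega.\tag{5}$$
Initially $\Omega$ contains every candidate, and the basis has the largest absolute determinant among bases in $Z_0$. Then (5) holds, because $|\nu|\le1$ on $Z_0$.

Write $\phi_t=\phi(s_t,a_t)=\sum_i\psi_{t,i}z_i$. The *width* of step $t$ is $\beta_t=\min\{1,\|\psi_t\|_1\}$. Under (5), $|\nu(\phi_t)|\le\beta_t$.

**Update Conditions.** Steps are grouped into *epochs*. An epoch ends as soon as its widths sum to at least $4d\rho$, or its total cost plus its number of goal visits reaches $n_0$. In the first case the algorithm performs an *update*:

1. Choose $i$ maximizing $\sum_t|\psi_{t,i}|$, and let $\sigma_t=\mathrm{sgn}(\psi_{t,i})$. Sums in steps 1–3 run over the epoch.
2. Remove each candidate for which $\left|\sum_t\sigma_t\big(c'(\phi_t)+P'_{\phi_t}F-c_t-F(s'_t)\big)\right|>\rho$ for some $F\in\{V',W'\}$.
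3. Replace $z_i$ by $\frac1{2\rho}\sum_t\sigma_t\phi_t$.
4. Using all steps so far, form $Z=Z_0+\sum_t[-\phi_t,\phi_t]$ and $\bar\beta=1+\sum_t\beta_t$. Take a basis in $Z/\bar\beta$ of largest absolute determinant. Adopt it if that determinant exceeds the current one.

**Lemma 3.** With high probability, (5) always holds and the true instance is never removed.

**Choosing Policies.** The following procedure generates the steps. Epochs run in the background, independently of its intervals and phases.

> **Algorithm 1.** Start with $[lo,hi]=[0,1]$.
>
> *Phase.* Let $\Delta=hi-lo$. If $\Delta>1/K$, set $\theta=lo+\Delta/2$. Otherwise set $\theta=hi$, and this phase is the last. The *live* policies are the policies $\pi'$ of candidates in $\Omega$ with $V'(s_{\rm init})\le\theta$.
>
> *Interval.* Draw a live policy uniformly at random. If an episode is already under way, first take a fixed action $a_0$. Then follow the drawn policy until it reaches $g$ or has incurred cost at least $M$.
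>
> *Ending a phase other than the last.* Check before each interval. If no policy is live, set $lo\leftarrow\theta$ and start a new phase. Otherwise, if $\lceil8E/\Delta\rceil$ episodes have been opened in this phase, set $hi\leftarrow\theta+\Delta/4$ and start a new phase.
>
> *Restart.* Discard all data after $n$ intervals, or if no policy is live in the last phase.

Lemmas 3 and 4 concern one run between restarts. A run can have order $d\ln T$ updates, but they are concentrated in few intervals.

**Lemma 4.** With high probability, at most $J$ intervals contain an update.

**Regret Guarantee.** Returning to the original cost scale, we obtain the following.

**Theorem 3.** On every instance in $\mathfrak M(\Phi,B,T)$, Algorithm 1 ensures
$$\mathbb ER_K=\tilde O\big(d^{4.5}B\sqrt{K\mathcal H}+d^9B\mathcal H\big).$$

Applying this theorem to $\Phi^+$ and comparing with Theorem 1 gives the characterization.

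**Corollary 4.** Fix $\Phi$, $B$ and $K$. As $T\to\infty$, the minimax expected regret $R^\star$ over $\mathfrak M(\Phi^+,B,T)$ satisfies
$$1+R^\star/B=\mathcal H\cdot(\ln\ln T)^{\pm O(1)}.$$
In particular, regret polynomial in $\ln\ln T$ is achievable if and only if $\mathcal H=(\ln\ln T)^{O(1)}$.

## 5 Conclusion

The horizon dependence of linear SSP is governed by how well polytopes approximate the features. The logarithms in the bound of Chen, Jain and Luo (2021) can be replaced by double logarithms for polyhedral features, cannot be removed for a parabola, and can be reduced to intermediate rates for other sets.

Our bounds do not decide whether polytopes need any $\ln\ln T$ factor, or whether $\mathcal H$ must multiply $K$ under the square root. Our algorithm is also inefficient and has a larger power of $d$ than theirs.

## A Omitted Details for Section 3

*Proof of Theorem 2.* Change one action at $s_0$ to *safe*. Call the instance *easy* if $p=2/T$, and *hard* if $p=16/T$. We may assume that all expected regrets are finite. Let $n$ be as in Lemma 1.

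In an easy instance, the Bellman equation is solved by $V^\star(s_0)=V^\star(s_2)=B/2$ and $V^\star(s_1)=3B/4$. The only suboptimal choice is *pay* at $s_0$, with gap $B/4$. Each answer one is preceded by its own use of that choice. So the expected regret is at least $B/4$ times the expected number of ones.

In a hard instance, the policy behind (3) still gives $V^\star(s_0)\le3B/8$. Thus *safe* has gap $1/2-V^\star(s_0)/B\ge1/8$. Each use of it ends the episode with probability $1/B$. So the expected regret is at least $B/8$ times the expected number of episodes ended by *safe*.

Suppose that, for some $f$, the easy run makes fewer than $n$ queries with probability more than $1/2$. Couple it with the hard run for the same $f$, using the same random numbers. A successful easy goal coin is then also a successful hard one.

With probability at least $3/4$, the first $n$ hard goal coins all fail. Both events occur together with probability at least $1/4$. In that case the easy run makes fewer than $n$ probes, the two runs coincide, and every episode ends by *safe*. The hard regret is therefore at least $BK/32$.

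If there is no such $f$, Lemma 1 applies to the easy instances and yields (1). ∎

## B Omitted Details for Section 4

### B.1 Proof of Lemma 2

**Step 1: a multiplicative net.** Fix $\eta\in(0,1/2]$. We construct a family $\mathcal N$ such that every linear $f:\Phi\to[0,1]$ has some $\hat f\in\mathcal N$ with
$$|\hat f-f|\le\eta(f+\kappa)\quad\text{on }\Phi.\tag{6}$$

Write $\epsilon=\epsilon_T\ge\kappa$, and let $\Psi$ be a smallest $\epsilon$-kernel. If a linear function has oscillation $\omega$ on $\Phi$, its extremes on $\Psi$ are within $\epsilon\omega$ of those on $\Phi$. Since $\epsilon\le1/4$, $\omega$ is at most twice its oscillation on $\Psi$. In particular, $\Psi$ spans $\mathbb R^d$ and $\mathcal H\ge\ln2$.

Put $\eta'=\eta\kappa/(7\epsilon)$. Apply Lemma 5 to $\{x/(f(x)+\epsilon):x\in\Psi\}$, and let $x_1,\dots,x_d$ be the selected points of $\Psi$. Round each $f(x_k)+\epsilon$ on a geometric grid, with relative error at most $\eta'/d$. Subtract $\epsilon$, and let $\hat f$ be the linear function with these values.

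On $\Psi$ we have $|\hat f-f|\le\eta'(f+\epsilon)$. The two linear functions $\eta'(f+\epsilon)\pm(\hat f-f)$ thus lie in $[0,3\eta']$ on $\Psi$. They are consequently at least $-6\eta'\epsilon$ on $\Phi$. This gives $|\hat f-f|\le7\eta'(f+\epsilon)$, which implies (6). Counting the choices of points and rounded values,
$$\ln|\mathcal N|\le d\mathcal H+O\big(d\ln(d\ln T/\eta)\big).$$

**Step 2: $d$ levels suffice.** Write $V=V^\star$. For $x\in\Phi$, let
$$m_x=P_xV,\qquad D_x=P_x|V-m_x|,\qquad I_x=[m_x-3D_x,\ m_x+3D_x].$$
Markov's inequality gives $P_x(V\in I_x)\ge2/3$.

Suppose $d+1$ of these intervals were disjoint. The matrix with entries $P_{x_i}(V\in I_{x_j})$ would be strictly diagonally dominant, hence invertible. But its rows are linear in $x_i$, so its rank is at most $d$, a contradiction.

Greedily choosing right endpoints now shows that $d$ points meet any finite subfamily of the intervals. These points can be projected onto $[0,1/4]$. By compactness, there is $\tau\in[0,1/4]^d$ such that every $I_x$ contains some $\tau_k$. Sort its coordinates.

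**Step 3: optimal actions have slack.** Let $h(v)=(1+2\alpha)v-\alpha\chi_\tau(v)$. Then $W=h(V)$ and $1+\alpha\le h'\le3/2$.

Fix $x$ and drop it from the notation. By Step 2, between $m$ and $v$ we have $\chi_\tau''\ge1/(\Gamma(|v-m|+3D+\kappa))$. Taylor's formula and convexity of $u\mapsto u^2/(u+3D+\kappa)$ give
$$P\chi_\tau(V)-\chi_\tau(m)\ge\frac{D^2}{2\Gamma(4D+\kappa)}\ge\frac{D-\kappa}{10\Gamma}.$$
If $x$ is the feature of an optimal action at $s$, then $V(s)=c+m$. Since $c\ge\kappa$,
$$W(s)-c-PW\ge\alpha c+\frac{\alpha(D-\kappa)}{10\Gamma}\ge\frac{\alpha}{10\Gamma}(c+D).\tag{7}$$

**Step 4: a short description of the policy.** Set $y_0=0$, $y_k=h(\tau_k)$ and $y_{d+1}=1$. For $0\le k\le d$, let $L_k=y_{k+1}-y_k$, and let $X_k(y)$ be the projection of $y-y_k$ onto $[0,L_k]$. Then $W=\sum_kX_k(W)$. Define
$$a_k(x)=P_xX_k(W),\qquad b_k(x)=L_k-a_k(x),\qquad U=c+\sum_k\min\{a_k,b_k\}.$$
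The functions $a_k,b_k$ are linear, with values in $[0,1]$. We have
$$c+P|W-PW|\le2U,\qquad U\le6(c+D).\tag{8}$$
The first inequality follows from $P|X_k(W)-a_k|\le2\min\{a_k,b_k\}$. For the second, choose $\tau_j\in I_x$. Then
$$\sum_k\min\{a_k,b_k\}\le\sum_{k<j}b_k+\sum_{k\ge j}a_k=P|W-y_j|\le\tfrac32P|V-\tau_j|\le6D.$$

Put $\zeta=\alpha/(240\Gamma)$ and $\eta=\zeta/(7(d+3))$. Take $\hat c,\hat a_k,\hat b_k$ from Step 1. If $L_k\ge\eta\kappa$, round it up to a power of $1+\eta$, written $\hat L_k=(1+\gamma_k)L_k$ with $\gamma_k\in[0,\eta]$. Otherwise set $\hat L_k=\gamma_k=0$.

At each $x$, let $\hat u_k=\hat a_k$ if $\hat a_k\le\hat b_k$, and $\hat u_k=\hat L_k-\hat b_k$ otherwise. Define
$$\hat U=\hat c+\sum_k\min\{\hat a_k,\hat b_k\},\qquad\hat Q=\hat c+\sum_k\hat u_k+2\zeta\hat U.$$
Let $\pi(s)$ minimize $\hat Q(\phi(s,a))$, with fixed tie-breaking.

This policy is determined by $2d+3$ members of $\mathcal N$ and $d+1$ rounded lengths. Since $\ln(1/\eta)=O(\ell)$, all such descriptions give a class with $\ln|\Pi|=O(d^2(\mathcal H+\ell))$.

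**Step 5: verification.** Let $r(y)=y+\sum_k\gamma_kX_k(y)$. The function $r(y)-y$ is nondecreasing and $\eta$-Lipschitz, and $Pr(W)=\sum_k(1+\gamma_k)a_k$.

Let $q_k\in\{a_k,b_k\}$ be the quantity whose estimate is used in $\hat u_k$. By (6), $q_k+\kappa\le3(\min\{a_k,b_k\}+\kappa)$. In both cases,
$$|\hat u_k-(1+\gamma_k)a_k|\le2\eta(q_k+\kappa)\le6\eta(\min\{a_k,b_k\}+\kappa).$$
Also, (8) gives $|c+Pr(W)-r(c+PW)|\le2\eta U$. Summing these errors and using $\kappa\le U$,
$$\Big|\hat c+\sum_k\hat u_k-r(c+PW)\Big|\le\zeta U,\qquad|\hat U-U|\le(d+3)\eta U\le U/2.$$
Therefore
$$r(c+PW)\le\hat Q\le r(c+PW)+\frac{\alpha}{10\Gamma}(c+D).$$

By (7), and because $r$ has slope at least one, an optimal action at $s$ has $\hat Q\le r(W(s))$. The same holds for $\pi(s)$. The left inequality and strict monotonicity of $r$ now give (4). ∎

### B.2 Proof of Lemma 3

**Number of epochs.** Let $\mathrm{Det}(Z)$ be the largest absolute determinant of $d$ vectors in $Z$. Step 3 of an update at least doubles the absolute determinant, since the new vector has $i$-th coordinate $\sum_t|\psi_{t,i}|/(2\rho)\ge2$.

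The basis always lies in $Z$. A run has at most $t_{\max}=n(M+1)/\kappa$ steps, so $Z\subseteq(1+t_{\max})Z_0$. Hence there are at most $d\log_2(1+t_{\max})$ updates. At most $n(M+2)/n_0=J$ epochs end without one.

Put $\ell'=\ell+\ln C$. It follows that the logarithms of $nM$, of $\bar\beta$ and of the number of epochs are all $O(\ell')$.

**A drift inequality.** Condition on the start of an epoch at which (5) holds. Let $\mathcal V$ contain the functions $V'$ and $\chi_{\tau'}(V')$ of all candidates in $\Omega$, together with $0$. With $e_t=c_t+\beta_t$, each $F\in\mathcal V$ satisfies
$$F(s_t)\le P_tF+e_t.\tag{9}$$
For $V'$, this follows from the candidate's Bellman equation and (5). It passes to $\chi_{\tau'}(V')$ because $\chi_{\tau'}$ is convex, nondecreasing and $1$-Lipschitz.

In the epoch, both $\sum_te_t$ and the number of goal visits are $O(n_0)$. Fix $i$, and write
$$\Xi(F)=\sum_t\mathrm{sgn}(\psi_{t,i})\big(F(s'_t)-P_tF\big).$$

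**Nearby functions.** Let $F_1,F_2\in\mathcal V$ have uniform distance at most $\eta\le1$. We claim that, with probability at least $1-3e^{-u}$,
$$|\Xi(F_1-F_2)|=O\big(\sqrt{\eta u(n_0+u)}\big).\tag{10}$$

Put $D=F_1-F_2+\eta\in[0,2\eta]$. By (9), $D(s_t)-P_tD$ is at most $e_t+P_tF_2-F_2(s_t)$, and the latter is nonnegative. Define
$$G=\frac{D^2+4\eta F_2}{8\eta}\in[0,1],\qquad A_t=P_tG-G(s_t)+e_t.$$
Then
$$\mathbb V_t(D)\le P_tD^2-D(s_t)^2+4\eta\big(e_t+P_tF_2-F_2(s_t)\big)\le8\eta A_t.$$
In particular $A_t\ge0$, which implies $\mathbb V_t(G)\le P_tG^2-G(s_t)^2+2e_t$. Writing $\bar G=G+G^2$ and telescoping within episodes,
$$\sum_t\big(A_t+\mathbb V_t(G)\big)\le\sum_t\big(P_t\bar G-\bar G(s'_t)\big)+O(n_0).$$

We have $\mathbb V_t(\bar G)\le9\mathbb V_t(G)$. Lemma 8 with $\lambda=1/9$ therefore bounds the sum on the right by $\sum_t\mathbb V_t(G)+9u$. It follows that $\sum_t\mathbb V_t(D)=O(\eta(n_0+u))$. Applying Lemma 8 to $\pm\Xi(D)$, with $\lambda=\frac12\sqrt{u/(\eta(n_0+u))}$, proves (10).

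**Chaining.** Each $V'$ is determined by a linear function $\Phi\to[0,1]$, and is $1$-Lipschitz in that function for the uniform norm. Also $\chi_\tau$ is $1$-Lipschitz in $\tau$. So $\mathcal V$ contains a uniform $4^{-k}$-net of size $e^{O(dk)}$ for each $k\ge1$.

Use $\{0\}$ at level zero, and link each net point to a nearest point of the previous level. Apply (10) to the links at level $k$ with $u=k\iota$. The epoch is finite, so $\Xi$ is continuous in the uniform norm. Summing along chains gives
$$\sup_{F\in\mathcal V}|\Xi(F)|=O\Big(\sum_{k\ge1}k2^{-k}\sqrt{\iota n_0}\Big)=O(\sqrt{\iota n_0}).$$
For large $C$, a union bound makes this hold with high probability for all $i$ and all epochs that start with (5). By linearity, an absolute constant $C_0\ge1$ ensures $|\Xi(V')|,|\Xi(W')|\le\rho$.

**Induction.** The statistic in step 2 equals $\nu(\sum_t\sigma_t\phi_t)-\Xi(F)$. The true instance has $\nu=0$, so it survives. Every survivor has $|\nu(\sum_t\sigma_t\phi_t)|\le2\rho$, so step 3 preserves (5). A survivor also had $|\nu(\phi_t)|\le\beta_t$ at every earlier step. Thus $|\nu|\le\bar\beta$ on $Z$, and step 4 preserves (5) too. ∎

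### B.3 Proof of Lemma 4

Let $\xi$ be the part of an interval played by the drawn policy, and put $Z(\xi)=\sum_{t\in\xi}[-\phi_t,\phi_t]$. Start with $Y=Z_0$. Call an interval a *record* if $Z(\xi)\not\subseteq dY$. After a record, replace $Y$ by $Y+Z(\xi)$.

**Updates between records.** During a stretch of non-record intervals, $Y$ is fixed and
$$Y\subseteq Z\subseteq(1+n(d+1))Y.$$
After the first update in the stretch, step 4 makes the absolute determinant at least $\mathrm{Det}(Y)/\bar\beta^d$. It doubles at each update and never exceeds $\mathrm{Det}(Z)$. So the stretch contains $O(d\ell')$ updates. It remains to count records.

**Independent trajectories.** Call $(\xi_1,\dots,\xi_k)$ *escaping* if $Z(\xi_j)\not\subseteq d\sum_{i<j}Z(\xi_i)$ for every $j$.

Apply Lemma 5 to $\bigcup_jZ(\xi_j)$. The selected vectors come from at most $d$ of these sets, and every other set lies in $d$ times their sum. So at most $d$ trajectories can come last in an escaping order. Repeating the argument, at most $d^k$ of the $k!$ orders are escaping. An i.i.d. sequence is therefore escaping with probability at most $d^k/k!$.

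**Linear structure of an interval.** Let $X=(\Phi\times\{0\})\cup\{(0,1)\}\subset\mathbb R^{d+1}$. Assign $x_i=(0,1)$ to interval $i$ if it opens an episode. If it instead starts within an episode at state $s$, assign $x_i=(\phi(s,a_0),0)$.

For $x\in X$, let $\mu_x(\pi,\xi)$ be the probability that $\pi$ generates $\xi$. Here the first state is $s_{\rm init}$ when $x=(0,1)$, and has law $P_y$ when $x=(y,0)$. The measure $\mu_x$ is nonnegative, is linear in $x$, and has total mass $|\Pi|$. Given the past, the outcome of interval $i$ has law $\mu_{x_i}$ conditioned on the policy being live.

Fix a phase. Let $\mathcal U_i$ be the set of outcomes with a live policy that would make interval $i$ a record. These sets decrease during the phase. With $\delta=1/(20n^2M)$, the functions
$$F_i(x)=\mu_x(\mathcal U_i)+\delta$$
are linear on $X$, decrease with $i$, and take values in $[\delta,|\Pi|+\delta]$.

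**Blocks.** Divide the phase into blocks. A block starting at $i_0$ lasts as long as $F_i\ge F_{i_0}/2$ on all of $X$.

Let $\mathcal B_i$ be the convex body of linear functions $f$ with $|f|\le F_i$ on $X$. When the next block starts at $i$, the difference $f=F_{i_0}-F_i$ satisfies
$$\mathcal B_i+[-f,f]\subseteq\mathcal B_{i_0},\qquad\|f\|_{\mathcal B_i}>1.$$
By Lemma 6, the volume has at least halved. So a phase has $O(d\ln(|\Pi|/\delta))=O(d^3(\mathcal H+\ell'))$ blocks.

**Records in a block.** An interval with $\mu_{x_i}(\mathcal U_i)<\delta$ is a record with probability at most $\delta$. Outside an event of probability $n\delta$, the run has no such record. We count only the others, for which
$$\mu_{x_i}(\mathcal U_i)\ge F_i(x_i)/2\ge F_{i_0}(x_i)/4.$$

Condition on the start of the block. Apply Lemma 5 to $\{x/F_{i_0}(x):x\in X\}$, obtaining points $x^1,\dots,x^{d+1}$. Let $\lambda$ be the restriction of $\sum_j\mu_{x^j}/F_{i_0}(x^j)$ to $\mathcal U_{i_0}$. It has mass at most $d+1$, and on $\mathcal U_{i_0}$ it dominates every $\mu_x/F_{i_0}(x)$.

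Given the past, and given that interval $i$ is a record, its outcome therefore has law at most $4\lambda$. Successive records form an escaping sequence. Hence
$$\Pr(\text{the block has at least $k$ records})\le\frac{(4(d+1))^kd^k}{k!}.$$
This is at most $e^{-k}$ once $k\ge4e^2d(d+1)$. With high probability, every block thus has $O(d^2+\ell')$ records.

Finally, there are $O(\ell)$ phases, because each one shrinks $\Delta$ by a factor of at most $3/4$. Multiplying the numbers of phases, blocks, records and updates per stretch bounds the number of intervals with an update by $O(d^6\mathcal H\ell'^4)$. This is at most $J$ for large $C$. ∎

### B.4 Proof of Theorem 3

Consider one run, started at any state.

**Calm intervals.** The *calm part* of $\xi$ is its longest initial portion whose widths sum to at most one and in which no step is preceded by an update in the same interval. Whether a step belongs to it is known before that step's transition. An interval is *calm* if its calm part is all of $\xi$.

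On the event of Lemma 4, update-free intervals meet at most $2J+1$ epochs. Indeed, at most $J$ epochs end without an update, at most $J$ end with the first update of a later interval, and one may be unfinished. Each epoch has total width at most $4d\rho+1$. Consequently,
$$\#\{\text{non-calm intervals}\}\le E_0,\qquad\text{total width of calm parts}\le E_0.\tag{11}$$

For each interval, fix a candidate that makes its policy live. If (5) holds at the start of the interval, then (4) gives
$$c_t+P_tW'\le W'(s_t)+\beta_t\tag{12}$$
throughout the calm part. The martingale arguments below are stopped if (5) ever fails.

**The run finishes.** By (12), the expected remaining cost of a calm part is at most $2$ from any stopping time. Repeated use of Markov's inequality shows that its cost reaches $M$ with probability at most $2^{-\lfloor M/5\rfloor}$. With high probability, every calm interval therefore ends at the goal. By (11), the run then uses at most $K+E_0<n$ intervals.

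**Cost of a phase.** For an interval that opens an episode, let $C^\circ$ and $\beta^\circ$ be the cost and total width of its calm part. Let $I$ indicate that this part does not end at the goal. Optional stopping in (12) and in the true Bellman inequality gives
$$\mathbb E[C^\circ-\beta^\circ\mid\text{past}]\le\theta+\alpha,\qquad\mathbb E[C^\circ+I\mid\text{past}]\ge V^\star(s_{\rm init}).$$
These variables are bounded by $O(M)$. Apply Azuma's inequality, with a union bound over phases and their lengths. Together with (11) and the preceding events, with high probability every phase that opens $k$ episodes satisfies
$$kV^\star(s_{\rm init})-E\le\sum C^\circ\le k\theta+E.\tag{13}$$

We claim that $V^\star(s_{\rm init})\in[lo,hi]$ throughout. If no policy is live, survival of the true instance implies $V^\star(s_{\rm init})>\theta$. If a phase ends by its episode count, (13) gives $V^\star(s_{\rm init})\le\theta+\Delta/4$. This proves the claim, which also guarantees a live policy in the last phase.

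**Putting everything together.** A phase other than the last has $k\Delta\le8E+1$, and the last has $k\Delta\le1$. By (13), each phase contributes $O(E)$ to $\sum C^\circ-KV^\star(s_{\rm init})$.

All remaining cost occurs in intervals that are non-calm or start within an episode. There are at most $2E_0+1$ of them, each costing at most $M+1$. On these events, the first run completes all episodes with regret $O(E\ell)$.

We used four high-probability events, so each run fails with conditional probability at most $1/(2nM)$. A run costs at most $n(M+1)$. Summing the geometric series, failures and restarts add $O(1)$ to the expected regret.

Finally, $E=\tilde O(\sqrt{d^9\mathcal Hn})$ and $n=2K+\tilde O(d^9\mathcal H)$. Multiplying by $4B$ proves the theorem. ∎

## C Auxiliary Lemmas

**Lemma 5 (Awerbuch and Kleinberg, 2008).** Every compact subset of $\mathbb R^k$ contains at most $k$ points such that each of its elements is a linear combination of them with coefficients in $[-1,1]$.

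**Lemma 6.** For an origin-symmetric convex body $Z$ and any vector $x$,
$$\mathrm{vol}(Z+[-x,x])\ge(1+\|x\|_Z)\,\mathrm{vol}(Z).$$

*Proof.* Assume $x\ne0$. Each chord of $Z$ parallel to $x$ is at most as long as the central one, whose length is $2\|x\|_2/\|x\|_Z$. Adding the segment lengthens each chord by $2\|x\|_2$. Integrate over chords. ∎

**Lemma 7 (Haussler and Welzl, 1987).** Let $\lambda$ be a probability measure on a finite subset of $\mathbb R^d$, $d\ge2$, and let $0<\gamma<1$. Some $O((d/\gamma)\ln(d/\gamma))$ points of that subset meet every halfspace of $\lambda$-measure at least $\gamma$.

**Lemma 8 (Freedman's inequality; Beygelzimer et al., 2011).** Let $Y_1,\dots,Y_k$ be martingale differences bounded above by $b$, and let $0<\lambda\le1/b$. With probability at least $1-e^{-u}$,
$$\sum_tY_t\le\lambda\sum_t\mathbb E[Y_t^2\mid\text{past}]+\frac u\lambda.$$
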